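\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{assum}{Assumption}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Viab}{Viab}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\eps}{\epsilon}
\newcommand{\ip}[1]{\langle#1\rangle}

\begin{document}

\title{Controlled-invariant polytopes of near-optimal worst-case size for constraint satisfaction in linear sampled-data systems}
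\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A controlled-invariant polytope inside the viability kernel yields a controller that preserves safety for all time. Without invariance, $O(\eps^{-(n-1)/2})$ vertices approximate a kernel in $\Real^n$ to accuracy $\eps$. We determine the worst-case price of invariance up to logarithmic factors. Consider any stabilizable linear time-invariant plant with $n\ge2$ whose state and input constraints are compact, convex, and contain the origin in their interiors. We construct an invariant polytope that contains $1-\eps$ times the infinite-horizon kernel and has $O(\eps^{-n/2}\log^{n+1}(1/\eps))$ vertices. The bound needs no smoothness. It holds in continuous time and uniformly over all sufficiently small sampling intervals $\delta$. If the real eigenvalues of the plant are simple and $\delta\le c\sqrt\eps$, then $\eps^{-(n-2)/2}/(\eps+\delta)$ vertices suffice, up to logarithms. For $\delta\le\sqrt\eps$ we prove a lower bound of this order for every controllable antistable single-input plant with $|u|\le1$ and a sufficiently large constraint set. Up to logarithms, the worst-case error of the best continuous-time invariant polytope with $N$ vertices is therefore $N^{-2/n}$, in place of the classical $N^{-2/(n-1)}$.
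\end{abstract}

\section{Introduction}

A safety controller needs a set of states that satisfy the constraints, together with inputs that keep the state in that set. The largest such set is the infinite-horizon viability kernel~\cite{aubin,BM}. It is rarely known in closed form, and it is commonly replaced by a polytope. If the polytope is itself controlled invariant, then interpolating one stored input per vertex preserves safety indefinitely~\cite{GC}. The number of vertices thus measures the size of both the certificate and the controller.

Kaynama, Gillula and Tomlin~\cite{KGT} under-approximate the finite-horizon kernel of a sampled-data (SD) linear time-invariant (LTI) system by the convex hull of $N$ sampled boundary points. They report a volume error of order $N^{-2/(n-1)}$, the classical rate for convex bodies, and defer controlled invariance to later work. They also draw attention to the cost of high sampling frequencies. It is natural to ask whether the classical rate survives when invariance is required, and how the answer depends on the sampling interval.

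The difficulty arises where trajectories slide along a curved part of the boundary of the kernel. A trajectory that starts at a vertex there leaves the polytope unless another vertex lies a short distance ahead. We show that under fast sampling this costs one dimension. In the worst case, and up to logarithms, an invariant polytope in $\Real^n$ needs as many vertices as an ordinary approximating polytope in $\Real^{n+1}$.

\subsection{Related Work}

A convex body in $\Real^n$ can be approximated to accuracy $\eps$ with $O(\eps^{-(n-1)/2})$ facets~\cite{Dudley} or vertices~\cite{BI}. Greedy refinement is analyzed in~\cite{Kamenev}, and random boundary sampling of smooth bodies in~\cite{SW}. Our Lemma~\ref{L:chain} is a variant of the packing argument behind~\cite{Dudley,BI,Kamenev}. None of these results involves dynamics.

It is also classical that invariant polytopes can approximate the kernel arbitrarily well. In continuous time this was shown by Blanchini and Miani through an auxiliary Euler system~\cite{BM96,BM}. A direct quantification of that approach uses a step of order $\eps$ and gains a contraction of order $\eps^2$ per step. It therefore needs a polytope of accuracy $\eps^2$, with $O(\eps^{-(n-1)})$ vertices. Convex hulls of trajectories are another known source of invariant sets~\cite{RB,GLP}, and our construction starts from that idea. Implicit invariant sets, which avoid listing vertices, are studied in~\cite{FA}. A recent survey of polyhedral methods is~\cite{HMV}.

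The closest lower bound that we know is planar. It follows from Dmitriev and Dynkin~\cite{DD} that a polygon invariant under a unit-speed rotation with damping $\eps$ needs order $1/\eps$ vertices. For switched systems, Ahmadi and Jungers~\cite{AJ} show that the size of polytopic Lyapunov functions cannot be bounded in terms of the dimension. We know of no earlier result that identifies the approximation exponent for controlled-invariant polytopes in general dimension, or its dependence on the sampling interval.

\subsection{Summary of Contributions}

Let $N(\eps,\delta)$ be the least number of vertices of a safe invariant polytope that contains $1-\eps$ times the kernel. Here $\delta$ is the sampling interval, and $\delta=0$ means continuous time. For stabilizable plants with compact convex constraints around the origin, and for small $\eps$ and $\delta$, we prove the following.
\begin{enumerate}
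\item $N(\eps,\delta)\le C\eps^{-n/2}\log^{n+1}(1/\eps)$.
\item If the real eigenvalues of the plant are simple and $\delta\le c\sqrt\eps$, then
\[
N(\eps,\delta)\le C\,\frac{\eps^{-(n-2)/2}}{\eps+\delta}\,\log^{n+2}(1/\eps).
\]
\item If $\delta\le\sqrt\eps$, then $N(\eps,\delta)\ge c\,\eps^{-(n-2)/2}/(\eps+\delta)$ for every controllable antistable single-input plant with $|u|\le1$ whose constraint set contains its null-controllable region. This follows from a general lower bound for kernels with a curved barrier.
\end{enumerate}
For plants covered by both 2 and 3, the classical exponent $(n-1)/2$ is attained when $\delta$ is of order $\sqrt\eps$. The required size then grows in proportion to the sampling frequency, and levels off at the exponent $n/2$ once $\delta\le\eps$. All constants depend on the plant and the constraints.

Section~\ref{S:form} states the problem and Section~\ref{S:method} describes the construction. Section~\ref{S:conv} proves its correctness and bounds its size. Section~\ref{S:lower} proves the lower bound, which Section~\ref{S:ex} applies to examples. Section~\ref{S:conc} discusses extensions.

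\section{Problem Formulation}\label{S:form}

The plant is
\begin{equation}\label{E:sys}
\dot x=Ax+Bu,\qquad x\in\Real^n,\quad u\in\U\subset\Real^m,\quad n\ge2,
\end{equation}
and the safe set is $\K\subset\Real^n$. The following assumption is in force throughout.

\begin{assum}\label{A:main}
The pair $(A,B)$ is stabilizable. The sets $\K$ and $\U$ are compact and convex, and each contains the origin in its interior.
\end{assum}

For $\delta>0$, an input is \emph{admissible} if it takes values in $\U$ and is constant on each interval $[k\delta,(k+1)\delta)$. For $\delta=0$, every measurable $\U$-valued input is admissible.

\begin{defn}[Viability Kernel]
$\Viab^\delta$ is the set of initial states from which some admissible input keeps $x(t)\in\K$ for all $t\ge0$.
\end{defn}

\begin{defn}[Invariance]
For $\delta>0$, a set $\C$ is \emph{$\delta$-invariant} if from every $x(0)\in\C$ some admissible input gives $x(\delta)\in\C$. It is \emph{safely $\delta$-invariant} if that input can also be chosen to keep $x(t)\in\K$ on $[0,\delta]$. A set $\C$ is \emph{$0$-invariant} if from each of its points some admissible input keeps the state in $\C$ forever, and safely so if also $\C\subseteq\K$.
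\end{defn}

The kernel is compact and convex, and it is the largest safely $\delta$-invariant set. We study
\[
N(\eps,\delta):=\min\bigl\{\#\text{vertices of }\V \bigm| \V\text{ is a safely $\delta$-invariant polytope},\ \V\supseteq(1-\eps)\Viab^\delta\bigr\}.
\]

\subsection{Preliminaries and Notation}

We write $|\cdot|$ for the Euclidean norm, $\B$ for its unit ball, $\oplus$ for the Minkowski sum, and $\rho_\C(p)=\max_{x\in\C}\ip{p,x}$ for the support function. The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $A,B,\K,\U$ and the radius $R$ introduced below. For $\delta>0$ put
\[
M:=e^{\delta A}=I+\delta\hat A,\qquad
\W^{\rm sd}:=\Bigl(\int_0^\delta e^{tA}B\,dt\Bigr)\U,\qquad
\W^{\rm ct}:=\Bigl\{\int_0^\delta e^{tA}Bu(t)\,dt \Bigm| u(t)\in\U\Bigr\}.
\]
For small $\delta$ we have $\|\hat A\|\le C$ and $0\in\W^{\rm sd}\subseteq\W^{\rm ct}\subseteq C\delta\B$.

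\begin{lem}\label{L:E}
There is a polytope $\E\subseteq\frac12\K$, with the origin in its interior, such that $M\E\subseteq(1-c\delta)\E\oplus(-\W^{\rm sd})$ for $0<\delta\le c$. The same then holds for $\alpha\E$ with $0<\alpha\le1$.
\end{lem}

\begin{proof}
Choose $F$ with $A+BF$ Hurwitz. For small $h>0$, the matrix $G=I+h(A+BF)$ is a strict contraction in an ellipsoidal norm. A polytope $\E$ close to the unit ball of that norm satisfies $G\E\subseteq(1-c)\E$. Scale it so that $F\E\subseteq\U$ and $\E\subseteq\frac12\K$. Holding $u=Fx(0)$ gives the transition matrix $(1-\delta/h)I+(\delta/h)G+O(\delta^2)$, which proves the claim.
\end{proof}

The state moves by $O(\delta)$ between samples, so $\E\subseteq\Viab^\delta\subseteq\Viab^0$ for small $\delta$. After rescaling the state and shrinking $\E$, we may assume that for some $R$ and all small $\delta\ge0$,
\[
\E\subseteq\B\subseteq\Viab^\delta\subseteq\K\subseteq R\B .
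\]

The next lemma limits how often a convex hull can grow near the boundary of a body. It is proved in Appendix~\ref{App:chain}.

\begin{lem}\label{L:chain}
Let $\C\subseteq R\B$ be a convex body in $\Real^d$, $1\le d\le n$, and let $\theta,\kappa\in(0,1]$. Suppose that points $x_1,\dots,x_q\in\C$ and unit vectors $p_1,\dots,p_q$ satisfy
\[
\rho_\C(p_j)-\ip{p_j,x_j}\le\theta\quad\text{for all } j,\qquad \ip{p_j,x_j-x_i}\ge\kappa\theta\quad\text{for all } i<j.
\]
Then $q\le C\kappa^{-d}\theta^{-(d-1)/2}$.
\end{lem}

\section{Methodology}\label{S:method}

Fix a small $\theta>0$ and $0<\delta\le\sqrt\theta$. Let $\W$ be either $\W^{\rm sd}$ or $\W^{\rm ct}$. A \emph{trajectory} is now a sequence with $x_{t+1}-Mx_t\in\W$, where $t$ counts steps. We approximate an arbitrary convex body $\C$ that satisfies
\begin{equation}\label{E:inv}
\B\subseteq\C\subseteq R\B,\qquad M\C\subseteq\C\oplus(-\W).
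\end{equation}
A nonnegative combination of trajectories with total weight at most one is a trajectory. In particular, the shrunken bodies
\[
\C_s:=(1-s\theta)\C
\]
are also invariant. The \emph{depth} of $x\in\C$ in direction $p$ is $d(x,p):=\rho_\C(p)-\ip{p,x}\ge0$. It is affine in $x$ and sublinear in $p$.

\subsection{Overview of the Algorithm}

By~\cite{BI}, the body $\C_2$ is within Hausdorff distance $\theta/2$ of the convex hull of $C\theta^{-(n-1)/2}$ of its points. Hence there is a set $\Y\subset\C_2$ with
\begin{equation}\label{E:net}
\#\Y\le C\theta^{-(n-1)/2},\qquad \conv\Y\supseteq\C_{5/2}.
\end{equation}
From each point of $\Y$ we run a \emph{guide} trajectory that sinks into $\C_3$. The convex hull of all the guides is invariant, but it can have order $\theta^{-(n-1)/2}/\delta$ vertices.

We reduce this number in two ways. Along each guide we keep only a sparse set of \emph{marked} points. We also stop a guide as soon as it enters the convex hull of the guides used before it. Long guides are used first, and later guides are placed slightly deeper so that the earlier ones absorb them.

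The size bound rests on time optimality. A guide that cannot sink any faster must sweep out a long arc of nearly normal directions. A long arc crosses many hyperplanes, and within each hyperplane Lemma~\ref{L:chain} applies in dimension $n-1$.

\subsection{Constructing the Guides}

\begin{lem}\label{L:sink}
From every point of $\C_2$, some trajectory in $\C$ reaches $\C_4$ within $C/\delta$ steps.
\end{lem}

\begin{proof}
Choose $R'\ge1$ with $R\B\subseteq R'\E$. Let $x=(1-s)v$ with $v\in\C$ and $0<s\le\frac12$. Then
\[
x=(1-s-s/R')\,v+s\,(v/R'),\qquad v/R'\in\E .
\]
Combine, with these weights, a trajectory in $\C$ from $v$ and a contracting trajectory in $\E$ from $v/R'$. The result stays in $\C$. After $C/\delta$ steps the second trajectory is in $\E/(2R')$, so the combination is in $(1-s-s/(2R'))\C$. A bounded number of repetitions doubles $s$.
\end{proof}

For $y\in\Y$, let $J\le C/\delta$ be the least number of steps in which a trajectory in $\C$ from $y$ reaches $\C_4$. The \emph{guide} $x_0=y,x_1,\dots,x_J$ is the average of such a fastest trajectory and a trajectory from $y$ that stays in $\C_2$. It has two properties.
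\begin{itemize}
\item[(G1)] $x_t\in\C_1$ for all $t$, and $x_J\in\C_3$.
\item[(G2)] If $s<s'<J$, then no trajectory in $\C$ from $x_s$ reaches $\C_4$ in $s'-s$ steps.
\end{itemize}

\subsection{Dealing With Fast Sampling}

Define the closed convex cone of nearly normal directions at $x\in\C$ by
\[
\N(x):=\{p\mid \ip{p,x}\ge(1-C_0\theta)\rho_\C(p)\}.
\]
The constant $C_0\ge4$ is fixed in Lemma~\ref{L:sweep}. Along a guide, let
\[
\xi_t:=\max\{\dist(\hat A^\top p,\Real p)\mid p\in\N(x_t),\ |p|\le1\}.
\]
This is the largest speed at which the adjoint dynamics turn a nearly normal direction.

The first \emph{mark} is $0$. If $s<J$ is a mark, the next mark is the largest $s'\in(s,J]$ such that
\begin{equation}\label{E:mark}
(s'-s-1)\,\delta\,\xi_t\le\theta\qquad\text{for all } s<t<s'.
\end{equation}
By maximality, consecutive marks $s<s'<J$ satisfy
\begin{equation}\label{E:gap}
(s'-s)\,\delta\max_{s<t\le s'}\xi_t>\theta .
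\end{equation}
Since $\xi_t\le C$ and $J\delta\le C$, a guide has at most $C/\theta$ marks. Skipping the points between marks violates invariance only slightly.

\begin{lem}\label{L:thin}
Let $\Pol\supseteq\C_3$ be a convex body and let $0<\lambda\le1$. Let $s<s'$ be steps of a guide with no mark strictly between them. If $\lambda x_s,\lambda x_{s'}\in\Pol$, then
\[
\dist\bigl(M\lambda x_s,\ \Pol\oplus(-\W)\bigr)\le C\delta\theta .
\]
\end{lem}

\begin{proof}
Put $v_t=\lambda x_t$. Let $g$ be the distance in question, and assume $g>0$. There is a unit vector $p$ with
\[
g=\ip{p,Mv_s}-\rho_\Pol(p)-\rho_\W(-p).
\]
Since $(v_t)$ is a trajectory,
\begin{equation}\label{E:step}
\ip{p,v_{t+1}}\ge\ip{p,Mv_t}-\rho_\W(-p)=\rho_\Pol(p)+g+\ip{M^\top p,v_t-v_s}.
\end{equation}
Taking $t=s$ gives $\ip{p,v_{s+1}}>\rho_\Pol(p)\ge(1-3\theta)\rho_\C(p)$. Hence $s+1<s'$ and $p\in\N(x_{s+1})$.

We can therefore write $M^\top p=(1+\delta\beta)p+\delta z$ with $|z|\le\xi_{s+1}$ and $1+\delta\beta>0$. For $s\le t<s'$, condition \eqref{E:mark} gives
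\[
|\ip{z,v_t-v_s}|\le C\xi_{s+1}(s'-s-1)\delta\le C\theta .
\]
Suppose that $g>C\delta\theta$, with this last constant. By \eqref{E:step}, the inequality $\ip{p,v_t-v_s}\ge0$ then implies $\ip{p,v_{t+1}}>\rho_\Pol(p)\ge\ip{p,v_s}$. Induction on $t$ gives $v_{s'}\notin\Pol$, a contradiction.
\end{proof}

\subsection{Dealing With Overlapping Guides}

Choose an integer $L$ of order $\log(1/\theta)$ such that every guide has at most $2^L$ marks. Put
\[
\eta:=\frac{\theta}{2L},\qquad \lambda_k:=1-k\eta .
\]
For a given guide, let $\nu(t)$ be the number of marks in $[0,t)$. Algorithm~\ref{Alg} \emph{inserts} points into a working set $\Q$, and \emph{keeps} only some of them for the output. The constant $C_1$ is fixed in the proof of Theorem~\ref{T:correct}.

\begin{algorithm}[ht]
\caption{Constructs an invariant polytope inside $\C$}\label{Alg}
\begin{algorithmic}[1]
\State $\Q\gets\C_3$
\For{stage $k=0,\dots,L$}
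\For{each guide $(x_t)$}
\If{$k=L$, or $\lambda_{k+1}x_t\notin\Q$ for every $t$ with $\nu(t)\le2^{L-k-1}$}\label{l:test}\Comment{the guide is \emph{selected}}
\State $t^*\gets$ the first $t$ with $\lambda_kx_t\in\Q$
\State write $\lambda_kx_{t^*}$ as a convex combination of at most $n+1$ points, each inserted earlier or in $\C_3$\label{l:cara}
\State keep the inserted points used in this combination
\State insert $\lambda_kx_t$ for all $t<t^*$, and keep those for which $t$ is a mark
\State $\Q\gets\conv(\Q\cup\{\lambda_kx_t\mid t<t^*\})$
\EndIf
\EndFor
\EndFor
\State $\Pol\gets$ convex hull of the kept points
\State \textbf{return} $\V=(\Pol\oplus C_1\theta\E)/(1+C_1\theta)$
\end{algorithmic}
\end{algorithm}

\section{Invariance and Convergence}\label{S:conv}

\subsection{Algorithm Correctness}

\begin{thm}\label{T:correct}
Let $\C$ satisfy \eqref{E:inv}, let $\theta$ be small, and let $0<\delta\le\sqrt\theta$. A selection in stage $k$ of Algorithm~\ref{Alg} keeps at most $2^{L-k}+n+1$ points. The output satisfies
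\[
M\V\subseteq\V\oplus(-\W),\qquad (1-(3+C_1)\theta)\,\C\subseteq\V\subseteq\C .
\]
\end{thm}

\begin{proof}
We first show that, throughout stage $k$, every guide has a step $t$ with $\nu(t)\le2^{L-k}$ and $\lambda_kx_t\in\Q$. For $k=0$, take $t=J$. A guide that is not selected in stage $k$ has the property for $k+1$ by line~\ref{l:test}. A selected guide has $\lambda_kx_0\in\Q$ afterwards. Then $\lambda_{k+1}x_0\in\Q$, and we can take $t=0$. Hence $\nu(t^*)\le2^{L-k}$, which bounds the number of kept points. Line~\ref{l:cara} is possible by Carath\'eodory's theorem.

Every guide is selected in stage $L$, so $\conv(\Pol\cup\C_3)$ contains $\lambda_L\Y$. By \eqref{E:net} it contains $(1-\theta/2)\C_{5/2}$, which has $\C_3$ in its interior. Comparing support functions gives $\Pol\supseteq\C_3$. Consequently every stopping point $\lambda_kx_{t^*}$ lies in $\Pol$. Clearly $\Pol\subseteq\C$.

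Each kept point has the form $\lambda_kx_s$ with $s<t^*$, where $k$ and $t^*$ belong to the selection that inserted it. Let $s'$ be the smaller of $t^*$ and the first mark after $s$. Then $\lambda_kx_{s'}\in\Pol$, so Lemma~\ref{L:thin} applies. By convexity,
\[
M\Pol\subseteq\Pol\oplus(-\W)\oplus C\delta\theta\B .
\]
Choose $C_1$ with $C\B\subseteq cC_1\E$, where $c$ is the contraction rate in Lemma~\ref{L:E}. Adding $C_1\theta$ times the inclusion of that lemma gives
\[
M(\Pol\oplus C_1\theta\E)\subseteq(\Pol\oplus C_1\theta\E)\oplus(1+C_1\theta)(-\W).
\]
Dividing by $1+C_1\theta$ proves invariance. The two remaining inclusions follow from $\C_3\subseteq\Pol\subseteq\C$ and $0\in\E\subseteq\C$.
\end{proof}

\subsection{Algorithm Convergence}

The next lemma is where time optimality enters. Its proof is in Appendix~\ref{App:sweep}.

\begin{lem}[Sweeping]\label{L:sweep}
There are constants $C_0\ge4$ and $T_*>0$, and a finite set $\mathcal Z\subset R\B$, independent of $\C,\theta,\delta$, such that the following holds for small $\theta$. Consider a piece $x_s,\dots,x_{s'}$ of a guide, with $s<s'<J$ and duration $T=(s'-s)\delta\le T_*$. Let $\xi=\max_{s\le t\le s'}\xi_t$. Then there is $b\in\mathcal Z$ such that:
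\begin{enumerate}
\item[(a)] $\ip{p,b}\ge|p|/2$ for all $p\in\N(x_t)$ and $s\le t\le s'$;
\item[(b)] the union of the sets $\Omega_t:=\{p\in\N(x_t)\mid\ip{p,b}=1\}$, $s\le t\le s'$, is connected and has diameter at least $cT\xi$.
\end{enumerate}
\end{lem}

By (a), every $p\in\Omega_t$ has $1/R\le|p|\le2$. We can now bound the size of the output.

\begin{thm}[Rate of Convergence]\label{T:rate}
Under Assumption~\ref{A:main}, let $0<\eps\le c$ and $0\le\delta\le c\sqrt\eps$. Let $\C$ be any $\delta$-invariant convex body with $\B\subseteq\C\subseteq R\B$. Then there is a $\delta$-invariant polytope $\V$ with $(1-\eps)\C\subseteq\V\subseteq\C$ whose number of vertices is at most
\begin{equation}\label{E:b1}
C\,\eps^{-n/2}\log^{n+1}(1/\eps).
\end{equation}
If every real eigenvalue of $A$ is algebraically simple, this number is also at most
\begin{equation}\label{E:b2}
C\,\frac{\eps^{-(n-2)/2}}{\eps+\delta}\,\log^{n+2}(1/\eps).
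\end{equation}
\end{thm}

\begin{proof}
Suppose first that $\delta>0$. Run Algorithm~\ref{Alg} with $\W=\W^{\rm sd}$ and $\theta=\eps/(3+C_1)$. The polytope $\E$ is fixed, so it suffices to count the kept points.

Fix a stage $k$. Put $\ell=2^{L-k}$, and let $q$ be the number of guides selected in this stage. By Theorem~\ref{T:correct}, the stage keeps at most $Cq\ell$ points. Let $\ell_0$ be a large constant. The stages with $\ell<\ell_0$ keep at most $C\theta^{-(n-1)/2}$ points in total, which is within both bounds. Assume from now on that $\ell\ge\ell_0$.

\emph{Step 1: a selected guide has a long piece outside $\Q$.}
Consider a guide at the moment of its selection, before $\Q$ is updated. Since $\lambda_{k+1}x_J\in\Q$, the test in line~\ref{l:test} forces $\nu(J)>\ell/2$. So an initial part of the guide contains $\ell/2+1$ marks, ends before $J$, and satisfies $\lambda_{k+1}x_t\notin\Q$ throughout. This part also ends before $t^*$.

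Cut it into a bounded number of pieces of duration at most $T_*$. One piece contains at least $c\ell+1$ marks. By \eqref{E:gap}, the quantities $T$ and $\xi$ of that piece satisfy
\begin{equation}\label{E:long}
T\ge c\ell\delta,\qquad T\xi\ge c\ell\theta .
\end{equation}
Apply Lemma~\ref{L:sweep} to the piece. For some coordinate $i$, the projection of $\bigcup_t\Omega_t$ on the $i$th axis is an interval of length at least $cT\xi$.

\emph{Step 2: the piece enlarges $\Q$ in many directions.}
For $t$ in the piece, the function $\varphi_t(p)=\lambda_k\ip{p,x_t}-\rho_\Q(p)$ is concave. It is at least $-C\theta$ on $\Omega_t$, because $\Q\subseteq\C$. Separation gives a vector $p_t'$ with
\[
\lambda_{k+1}\ip{p_t',x_t}>\rho_\Q(p_t')\ge(1-3\theta)\rho_\C(p_t').
\]
After scaling we have $p_t'\in\Omega_t$, and $\varphi_t(p_t')\ge\eta\ip{p'_t,x_t}\ge c\eta$. Take $\kappa=c/L$ with $c$ small. By concavity,
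\begin{equation}\label{E:new}
\varphi_t\ge c\eta\quad\text{on}\quad\Omega_t':=p_t'+\kappa(\Omega_t-p_t')\subseteq\Omega_t .
\end{equation}

Let $I\subseteq[-2,2]$ be the projection of $\bigcup_t\Omega_t'$ on the $i$th axis. The projections of the sets $\Omega_t$ are intervals. By the finite Vitali covering lemma, some disjoint ones among them have total length at least a third of the length of their union. Each contains the projection of the corresponding $\Omega_t'$, which is $\kappa$ times as long. The measure of $I$ therefore satisfies
\begin{equation}\label{E:I}
|I|\ge cT\xi/L .
\end{equation}
We have attached a label $(b,i)$ and a set $I$ to each selected guide. The number of possible labels is bounded.

\emph{Step 3: the sets $I$ have small overlap.}
Fix a label $(b,i)$ and a number $\tau$ with $\mathbf e_i-\tau b\ne0$, where $\mathbf e_i$ is the $i$th basis vector. This excludes at most one value of $\tau$. Let $H$ be the hyperplane $(\mathbf e_i-\tau b)^\perp$.

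Each selected guide that has this label and has $\tau\in I$ supplies a point $v=\lambda_kx_t$ and a direction $p\in\Omega_t'\cap H$. They satisfy $d(v,p)\le C\theta$. A point $v'$ supplied by an earlier guide has already been inserted into $\Q$, so \eqref{E:new} gives $\ip{p,v-v'}\ge c\eta$.

Orthogonal projection of $\C$ and of these points onto $H$ preserves both inequalities. By Lemma~\ref{L:chain} in dimension $n-1$, the number of such guides is at most
\begin{equation}\label{E:Lambda}
\Lambda:=CL^{n-1}\theta^{-(n-2)/2}.
\end{equation}
Integrate over $\tau\in[-2,2]$ and sum over the labels. With \eqref{E:long} and \eqref{E:I}, this gives $q\ell\theta/L\le C\Lambda$. Thus $q\ell\le CL^n\theta^{-n/2}$. Summing over the stages proves \eqref{E:b1}.

\emph{Step 4: simple real eigenvalues.}
For a unit vector $p$, write $A^\top p=\beta p+X(p)$ with $X(p)\perp p$. The zeros of the vector field $X$ on the sphere are the real unit eigenvectors of $A^\top$. At such a zero, the derivative of $X$ is the map induced by $A^\top-\beta I$ on $\Real^n/\Real p$. This map is invertible because $\beta$ is simple. So the zeros are finite in number, and $|X(p)|$ is at least $c$ times the distance to the nearest zero. If there are no zeros, then $|X(p)|\ge c$.

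Induction gives $\dist((A^\top)^jp,\Real p)\le j\|A\|^{j-1}|X(p)|$. From the series for $\hat A$ we obtain $\dist(\hat A^\top p,\Real p)\ge|X(p)|/2$ for small $\delta$.

For the label $(b,i)$, let $Z$ be the finite set consisting of $0$ and the numbers $z_i/\ip{z,b}$, where $z$ ranges over the zeros of $X$ with $\ip{z,b}\ge\frac14$. Then every $\tau\in I$ satisfies $\dist(\tau,Z)\le C\xi$. For small $\xi$ this follows from the preceding estimates and Lemma~\ref{L:sweep}(a). Otherwise it follows from $|\tau|\le2$. Also, $\xi\ge c\theta$ by \eqref{E:long}. Hence
\[
\int_I\frac{d\tau}{\theta+\dist(\tau,Z)}\ge\frac{cT}{L}\ge\frac{c\ell\delta}{L},
\qquad
\int_{-2}^2\frac{d\tau}{\theta+\dist(\tau,Z)}\le CL .
\]
Integrating the bound \eqref{E:Lambda} with this weight gives $q\ell\le CL^2\Lambda/\delta$. The sum over the stages is at most $CL^{n+2}\theta^{-(n-2)/2}/\delta$. Together with \eqref{E:b1}, this proves \eqref{E:b2}.

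\emph{Step 5: continuous time.}
A $0$-invariant body satisfies \eqref{E:inv} with $\W=\W^{\rm ct}$ for every $\delta>0$. Steps 1--3 apply unchanged, and give polytopes $\V_\delta$ that obey \eqref{E:b1}. Along a sequence $\delta\to0$ their vertices converge. The limit is a polytope $\V$ with the same bound and the same inclusions.

From every point of $\V_\delta$, some measurable input keeps the solution of \eqref{E:sys} within $C\delta$ of $\V_\delta$ forever. The $\U$-valued inputs are weak-$*$ compact, so passing to the limit shows that $\V$ is $0$-invariant. For $\delta=0$, \eqref{E:b1} implies \eqref{E:b2}.
\end{proof}

It remains to enforce the state constraint between samples.

\begin{thm}[Approximation of the Kernel]\label{T:kernel}
Under Assumption~\ref{A:main}, let $0<\eps\le c$ and $0\le\delta\le c$.
\begin{enumerate}
\item[(i)] $N(\eps,\delta)$ is at most \eqref{E:b1}.
\item[(ii)] If the real eigenvalues of $A$ are algebraically simple and $\delta\le c\sqrt\eps$, then $N(\eps,\delta)$ is at most \eqref{E:b2}.
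\item[(iii)] If $\delta>0$, then $N(\eps,\delta)\le C\eps^{-(n-1)/2}/\delta$.
\end{enumerate}
\end{thm}

\begin{proof}
Take $\C=\Viab^\delta$. If $\delta\le c\sqrt\eps$, apply Theorem~\ref{T:rate} with accuracy $\eps/2$, and multiply the polytope by $1-\eps/2$. The result is $\delta$-invariant, contains $(1-\eps)\C$, and lies in $(1-\eps/2)\K$. Under a constant input, the solution of \eqref{E:sys} stays within $C\delta^2\le\eps/2$ of the chord between consecutive samples. Since $\B\subseteq\K$, it stays in $\K$. This proves (ii), and also (i) in this range.

For (iii), take $\theta=\eps/3$. The proof of Lemma~\ref{L:sink} does not use $\delta\le\sqrt\theta$. The trajectories that it combines can be chosen to stay in $\K$ between samples, and then their combination does too. Take the convex hull of the resulting trajectories from all points of $\Y$. It has at most $C\#\Y/\delta$ vertices and contains $\C_{5/2}$. The final points of the trajectories lie in its interior. So every vertex has a safe successor in the hull, and by convexity so does every point.

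Finally, (iii) implies (i) when $\delta\ge c\sqrt\eps$.
\end{proof}

\section{Bounding the Number of Vertices From Below}\label{S:lower}

Write $\X=\Viab^0$. Away from $\partial\K$, the boundary of a viability kernel is a barrier: viable trajectories can slide along it but cannot cross it inwards~\cite{aubin,Quin}. The lower bound needs one curved patch of this kind.

\begin{defn}[Curved Barrier]
The kernel $\X$ has a \emph{curved barrier} if there is a nonempty open convex cone $\Gamma\subset\Real^n\setminus\{0\}$, containing no eigenvector of $A^\top$, on which $\rho_\X$ is $C^1$, the function $\rho_\X-c_0|\cdot|$ is convex for some $c_0>0$, and
\begin{equation}\label{E:barrier}
\min_{u\in\U}\ip{p,\,A\nabla\rho_\X(p)+Bu}=0 .
\end{equation}
\end{defn}

\begin{thm}\label{T:lower}
Suppose that $\X$ has a curved barrier. Let $0<\eps\le c$ and $0\le\delta\le\sqrt\eps$. Every $\delta$-invariant polytope $\Pol\subseteq\X$ with $\vol(\X\setminus\Pol)\le\eps$ has at least $c\,\eps^{-(n-2)/2}/(\eps+\delta)$ vertices.
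\end{thm}

\begin{proof}
If $\delta=0$, replace $\delta$ by $\eps$. In either case $M\Pol\subseteq\Pol\oplus(-\W^{\rm ct})$, which is all that we use. Let $\Phi_t=e^{tA^\top}$ and $f=\rho_\X-\rho_\Pol\ge0$. Fix concentric closed balls $\D_1\subset\D_2\subset\D_3\subset\Gamma$ of increasing radii.

\emph{Step 1: $f$ is small on average.}
Let $S_\X$ be the surface area measure of $\X$. The mixed volume $\frac1n\int\rho_\Pol\,dS_\X$ is at least $\vol\Pol$, by monotonicity of mixed volumes~\cite[Sec.~5.1]{Schneider}. Hence $\int f\,dS_\X\le n\eps$.

For unit vectors $p,p'\in\Gamma$, convexity of $\rho_\X-c_0|\cdot|$ gives $|\nabla\rho_\X(p)-\nabla\rho_\X(p')|\ge c_0|p-p'|$. So on $\Gamma$ the measure $S_\X$ dominates $c_0^{n-1}$ times spherical measure. By homogeneity, $\int_{\D_3}f\,dp\le C\eps$.

\emph{Step 2: $f$ changes slowly along the adjoint flow.}
For $p\in\D_2$, invariance and \eqref{E:barrier} give
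\[
\rho_\Pol(\Phi_\delta p)-\rho_\Pol(p)\le\int_0^\delta\rho_{B\U}(-\Phi_tp)\,dt=\rho_\X(\Phi_\delta p)-\rho_\X(p).
\]
Thus $f\circ\Phi_\delta-f\ge0$ on $\D_2$. Let $\chi\ge0$ be smooth, equal to one on $\D_1$, and supported in $\D_2$. A change of variables gives
\[
\int\chi\,(f\circ\Phi_\delta-f)=\int f\,\Bigl(\frac{\chi\circ\Phi_{-\delta}}{\det\Phi_\delta}-\chi\Bigr)\le C\delta\eps .
\]
By Markov's inequality, there is a set $G\subseteq\D_1$, of at least half the volume of $\D_1$, on which
\begin{equation}\label{E:G}
f(p)\le C\eps,\qquad 0\le f(\Phi_\delta p)-f(p)\le C\delta\eps .
\end{equation}

\emph{Step 3: one vertex serves only a thin cylinder of directions.}
Let $v$ be a vertex of $\Pol$ with normal cone $\Gamma_v$. The convex function $f_v(p)=\rho_\X(p)-\ip{p,v}$ is nonnegative, and it equals $f$ on $\Gamma_v$. For $p,p'\in\D_3$, sublinearity of $\rho_\X-c_0|\cdot|$ on $\Gamma$ gives
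\begin{equation}\label{E:strong}
f_v(p)+f_v(p')-f_v(p+p')\ge c_0(|p|+|p'|-|p+p'|)\ge c\,\angle(p,p')^2 .
\end{equation}
So the convex set $S_v=\{p\in\D_1\cap\Gamma_v\mid f_v(p)\le C\eps\}$ lies in a cylinder of length $C$ and radius $C\sqrt\eps$. This set contains $G\cap\Gamma_v$, and its surface area is at most $C\eps^{(n-2)/2}$.

Points $p\in G\cap\Gamma_v$ with $\Phi_\delta p\notin\Gamma_v$ lie in $S_v$ and within $C\delta$ of its boundary. Their volume is therefore at most $C\delta\eps^{(n-2)/2}$.

\emph{Step 4: the remaining directions form a thin slice of the cylinder.}
Let $H_v$ be the rest of $G\cap\Gamma_v$. By \eqref{E:G}, the function $\psi=(f_v\circ\Phi_\delta-f_v)/\delta$ takes values in $[0,C\eps]$ on $H_v$.

Fix $p\in H_v$. We have $f_v\ge0$ and $f_v(p)\le C\eps$, and $\nabla\rho_\X$ is uniformly continuous on $\D_3$. It follows that $\nabla f_v=o(1)$ within distance $O(\sqrt\eps)$ of $p$, uniformly in $v$ and $p$ as $\eps\to0$.

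Apply \eqref{E:strong} to $\Phi_{t+s}p$ and $\Phi_{t-s}p$, with $s,t=O(\sqrt\eps)$. Their angle is at least $c|s|$, because $\D_3$ contains no eigenvector. Their sum is $2\Phi_tp+O(s^2)$. Therefore
\[
f_v(\Phi_{t+s}p)+f_v(\Phi_{t-s}p)-2f_v(\Phi_tp)\ge(c-o(1))s^2 .
\]
So $t\mapsto f_v(\Phi_tp)$ is strongly convex in this range, and $\psi(\Phi_tp)-\psi(p)\ge ct$ for $0\le t=O(\sqrt\eps)$.

For a large constant $C'$, the sets $\Phi_{jC'\eps}H_v$ with integers $0\le j\le\eps^{-1/2}$ are thus pairwise disjoint. Each has volume at least $\frac12\vol H_v$, and all lie in one cylinder of volume $C\eps^{(n-1)/2}$. Hence $\vol H_v\le C\eps^{n/2}$.

Steps 3 and 4 give $\vol(G\cap\Gamma_v)\le C(\eps+\delta)\eps^{(n-2)/2}$. The cones $\Gamma_v$ cover $G$, which proves the theorem.
\end{proof}

\section{Examples}\label{S:ex}

\subsection{The Double Integrator}

Take $\dot x_1=x_2$, $\dot x_2=u$ with the constraints used in~\cite{KGT}, namely $\K=[-0.5,0.5]^2$ and $|u|\le0.15$. For small $x_2>0$, the boundary of $\X$ contains the braking parabola $x_1=0.5-x_2^2/0.3$. On a cone where $p_1>0$ and $p_2/p_1$ is small and positive,
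\[
\rho_\X(p)=0.5\,p_1+0.075\,p_2^2/p_1 .
\]
Its Hessian has rank one, and $\ip{p,A\nabla\rho_\X(p)}=0.15\,p_2$. So this is a curved barrier. Theorems~\ref{T:kernel} and~\ref{T:lower} give
\[
c\,\eps^{-1}\le N(\eps,0)\le C\eps^{-1}\log^3(1/\eps).
\]
Without invariance, $O(\eps^{-1/2})$ vertices would suffice.

\subsection{Antistable Single-Input Plants}

The bounds are attained, up to logarithms, in every dimension and even with box constraints. Let $m=1$ and $\U=[-1,1]$. Let $(A,B)$ be controllable, and let all eigenvalues of $A$ have positive real part. The closed null-controllable region is~\cite{HLQ}
\[
\mathcal R=\Bigl\{-\int_0^\infty e^{-tA}Bu(t)\,dt\Bigm| |u(t)|\le1\Bigr\}.
\]

\begin{cor}
For every such plant and every compact convex $\K\supseteq\mathcal R$,
\[
N(\eps,\delta)\ge c\,\frac{\eps^{-(n-2)/2}}{\eps+\delta}\qquad\text{for } 0<\eps\le c,\quad 0\le\delta\le\sqrt\eps .
\]
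\end{cor}

\begin{proof}
A solution is bounded exactly when $x(0)=-\int_0^\infty e^{-tA}Bu\,dt$, and it then remains in $\mathcal R$. Put $\gamma(t)=e^{-tA}B$ and $\sigma_p(t)=\ip{p,\gamma(t)}$. Then $\X=\mathcal R$, and for $\delta>0$
\[
\rho_\X(p)=\int_0^\infty|\sigma_p|\,dt,\qquad
\rho_{\Viab^\delta}(p)=\sum_{k\ge0}\Bigl|\int_{k\delta}^{(k+1)\delta}\sigma_p\,dt\Bigr| .
\]

There is $h>0$ such that no $\sigma_p$ with $p\ne0$ has $n$ zeros, counted with multiplicity, in a closed interval of length $h$. Otherwise time shifts, Rolle's theorem and compactness would give a unit vector orthogonal to $B,AB,\dots,A^{n-1}B$. In particular the zeros of $\sigma_p$ are isolated, so $\rho_\X$ is $C^1$ away from the origin.

Choose distinct $t_1,\dots,t_{n-1}\in(0,h)$, and $p_0\ne0$ orthogonal to every $\gamma(t_i)$. These zeros of $\sigma_{p_0}$ are simple, and there are no others in $[0,h]$. The vectors $\gamma(t_i)$ are independent, since otherwise an $n$th zero could be prescribed. Thus $\int_0^h|\sigma_p|\,dt$ is $C^2$ near $p_0$. Its Hessian at $p_0$ is
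\[
2\sum_{i=1}^{n-1}\frac{\gamma(t_i)\gamma(t_i)^\top}{|\sigma_{p_0}'(t_i)|},
\]
which has rank $n-1$. The rest of the integral is convex in $p$. Hence $\rho_\X-c_0|\cdot|$ is convex on a cone around $p_0$, for some $c_0>0$.

The matrix $A$ is not scalar, so this cone contains an open convex cone without eigenvectors. Differentiating $\rho_\X(\Phi_sp)=\int_{-s}^\infty|\sigma_p|\,dt$ at $s=0$ gives \eqref{E:barrier}. So $\X$ has a curved barrier.

Only sampling intervals that contain a zero of $\sigma_p$ contribute to $\rho_\X-\rho_{\Viab^\delta}$. There are at most $C$ of these per unit time, and one near time $t$ contributes at most $C\delta^2e^{-ct}|p|$. Hence $\Viab^\delta\supseteq(1-C\delta^2)\X$. A polytope counted by $N(\eps,\delta)$ therefore lies in $\X$ and misses volume at most $C\eps$. Now apply Theorem~\ref{T:lower}.
\end{proof}

\section{Conclusions, Extensions, and Future Work}\label{S:conc}

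Under Assumption~\ref{A:main}, the worst-case exponent for approximating the viability kernel by invariant polytopes is $n/2$, both in continuous time and whenever $\delta\le\eps$. For plants with simple real eigenvalues, we also determined the worst-case size throughout $\delta\le c\sqrt\eps$, up to logarithms.

For autonomous plants the upper bounds also hold for facets. If $B=0$ and $A$ is Hurwitz, the polar $\C^\circ$ of an invariant body $\C$ is invariant for $A^\top$. Apply Theorem~\ref{T:rate} to $\C^\circ$, after rescaling, to obtain $\V$. Then $(1-\eps)\V^\circ$ is invariant and lies between $(1-\eps)\C$ and $\C$. It has one facet for each vertex of $\V$.

The exponent $n/2$ relies on having a single matrix $A$. Consider $\dot x=(I+S)x+u$ with $\U=\K=\B$, where $S$ may be any of the matrices $\pm(\mathbf e_i\mathbf e_j^\top-\mathbf e_j\mathbf e_i^\top)$. The ball is $0$-invariant for all of them. Suppose that a polytope between $(1-\eps)\B$ and $\B$ is too. If its vertex $v$ maximizes the unit direction $p$, then $\ip{p,(I+S)v}\le1$ for every $S$. This gives $|p_iv_j-p_jv_i|\le\eps$ for all $i,j$. Each vertex thus serves a spherical cap of radius $O(\eps)$, and at least $c\,\eps^{-(n-1)}$ vertices are needed.

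We have not determined the correct logarithmic factors, the dependence of the constants on the dimension, or the running time of the construction, which presumes access to the body $\C$. We also leave open whether the exponent $n/2$ persists under additive disturbances, and for facets in the controlled case.

\appendix

\section{Appendix: Proof of Lemma~\ref{L:chain}}\label{App:chain}

The point $y_j=x_j+p_j$ lies in $\C\oplus\B$, and $\ip{p_j,y_j}\ge\rho_{\C\oplus\B}(p_j)-\theta$. So $y_j$ is within $\theta$ of the boundary of $\C\oplus\B$. That boundary is the image of the sphere of radius $R+2$ under nearest-point projection, which is $1$-Lipschitz. We can therefore divide the indices into at most $C\theta^{-(d-1)/2}$ groups, within each of which $|y_i-y_j|\le3\sqrt\theta$.

The depth hypothesis gives $\ip{p_i-p_j,x_i-x_j}\ge-2\theta$. Within a group, it follows that
\[
|x_i-x_j|^2+|p_i-p_j|^2\le|y_i-y_j|^2+4\theta\le16\theta .
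\]
Divide each group into at most $C\kappa^{-(d-1)}$ classes, within each of which $|p_i-p_j|\le\kappa\sqrt\theta/8$.

Let $(x,p)$ be the first pair in a class. For $i<j$ in the class we have $\ip{p,x_j-x_i}\ge\k\kappa\theta-\kappa\theta/2=\kappa\theta/2$. The values $\ip{p,x_j}$ start at $\ip{p,x}\ge\rho_\C(p)-\theta$ and never exceed $\rho_\C(p)$. So a class has at most $1+2/\kappa$ members. Multiplying the three counts proves the lemma. \qed

\section{Appendix: Proof of Lemma~\ref{L:sweep}}\label{App:sweep}

Relabel the piece as $x_0,\dots,x_j$, with $T=j\delta\le T_*\le1$.

\emph{Step 1: a costate.}
Define the backward reachable sets
\[
\D_j=\C_4,\qquad \D_t=\C\cap M^{-1}\bigl(\D_{t+1}\oplus(-\W)\bigr).
\]
Invariance of $\C_4$ gives $\C_4\subseteq\D_t\subseteq\C$, and (G2) gives $x_0\notin\D_0$. Choose $p_0$ with $\ip{p_0,x_0}>\rho_{\D_0}(p_0)$.

If two convex bodies share an interior point, the support function of their intersection is the infimal convolution of their support functions, and the infimum is attained~\cite[Cor.~16.4.1]{Rock}. We can therefore choose $\mu_t$ and $p_{t+1}$ recursively so that
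\begin{equation}\label{E:adj}
p_t=\mu_t+M^\top p_{t+1},\qquad
\rho_{\D_t}(p_t)=\rho_\C(\mu_t)+\rho_{\D_{t+1}}(p_{t+1})+\rho_\W(-p_{t+1}).
\end{equation}
Put $g_t=\ip{p_t,x_t}-\rho_{\D_t}(p_t)$. Then
\begin{equation}\label{E:mono}
g_t+d(x_t,\mu_t)=\ip{M^\top p_{t+1},x_t}-\rho_{\D_{t+1}}(p_{t+1})-\rho_\W(-p_{t+1})\le g_{t+1}.
\end{equation}
So every $g_t$ is positive. In particular $p_j\ne0$, and we scale all the vectors so that $\rho_\C(p_j)=1$. Then $g_j\le4\theta$. By \eqref{E:mono} and (G1),
\begin{equation}\label{E:mass}
\sum_t d(x_t,\mu_t)\le4\theta,\qquad d(x_t,\mu_t)\ge\theta|\mu_t| .
\end{equation}
Hence $\sum_t|\mu_t|\le4$, and \eqref{E:adj} gives $|p_t|\le C$.

\emph{Step 2: the costate is nearly normal.}
Since $g_t>0$ and $\D_t\supseteq\C_4$, we have $d(x_t,p_t)\le4\theta\rho_\C(p_t)$. Invariance of $\C$ gives $\rho_\C(M^\top p_{t+1})\le\rho_\C(p_{t+1})+\rho_\W(-p_{t+1})$. Combining this with the positivity of the middle expression in \eqref{E:mono} gives $d(x_t,M^\top p_{t+1})\le4\theta\rho_\C(p_{t+1})$. In summary,
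\begin{equation}\label{E:depth}
d(x_t,p_t)\le C\theta,\qquad d(x_t,M^\top p_{t+1})\le C\theta .
\end{equation}

Next, $\ip{p_j,x_j}\ge1-4\theta$, and
\[
\ip{p_t,x_t}-\ip{p_{t+1},x_{t+1}}=\ip{\mu_t,x_t}-\ip{p_{t+1},x_{t+1}-Mx_t}\ge-d(x_t,\mu_t)-C\delta .
\]
Thus $\ip{p_t,x_t}\ge1-8\theta-CT$. The piece has diameter at most $CT$. Take $T_*$ small, and let $\mathcal Z$ be a sufficiently fine net of $R\B$. Then some $b\in\mathcal Z$ satisfies
\begin{equation}\label{E:b}
|x_t-b|\le\tfrac14,\qquad \ip{p_t,b}\ge\tfrac12\qquad\text{for all } t .
\end{equation}
In particular $|p_t|\ge1/(2R)$.

No constant so far depends on $C_0$. Below we meet vectors $p$ with $|p|\ge1/(4R)$ and $d(x_t,p)\le C\theta$, where $C$ again does not depend on $C_0$. We fix $C_0\ge4$ so large that all such vectors belong to $\N(x_t)$. We then take $\theta\le1/(4C_0)$. For $p\in\N(x_t)$ this gives $\ip{p,b}\ge\frac34|p|-\frac14|p|$, which is (a).

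\emph{Step 3: connectedness.}
For $\alpha\in[0,1]$ put
\[
p(\alpha)=(1-\alpha)M^\top p_{t+1}+\alpha p_{t+1},\qquad x(\alpha)=(1-\alpha)x_t+\alpha x_{t+1}.
\]
Both segments have length $O(\delta)$, so $|p(\alpha)|\ge1/(4R)$. Convexity of $\rho_\C$, together with \eqref{E:depth} and $\delta^2\le\theta$, gives
\[
d(x(\alpha),p(\alpha))\le(1-\alpha)\,d(x_t,M^\top p_{t+1})+\alpha\,d(x_{t+1},p_{t+1})+C\delta^2\le C\theta .
\]
Depth is affine in its first argument, so $p(\alpha)\in\N(x_t)\cup\N(x_{t+1})$. These two closed cones cover the segment, and each contains one of its endpoints. They therefore share a nonzero vector, and $\Omega_t\cap\Omega_{t+1}\ne\emptyset$. Each $\Omega_t$ is convex, so $\Sigma=\bigcup_t\Omega_t$ is connected.

\emph{Step 4: the diameter.}
Let $\Delta$ be the diameter of $\Sigma$, and assume $\xi>0$. Choose $\bar p\in\Sigma$ whose direction attains $\xi$. The vector
\[
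w=\hat A^\top\bar p-\ip{\hat A^\top\bar p,b}\,\bar p
\]
has norm at least $\xi/R$. Put $a_0=w/|w|$ and $a=a_0-\ip{a_0,\bar p}\,b$. Then $|a|\le C$, $\ip{a,\bar p}=0$, and $\ip{a,\hat A^\top\bar p}=|w|$.

Every $p\in\N(x_t)$ has the form $\ip{p,b}(\bar p+r)$ with $|r|\le\Delta$. Therefore
\begin{equation}\label{E:test}
|\ip{a,p}|\le C\Delta|p|,\qquad \ip{a,\hat A^\top p}\ge\ip{p,b}\,\xi/R-C\Delta|p|\qquad\text{for } p\in\N(x_t).
\end{equation}

The multipliers $\mu_t$ need not belong to these cones, but they can be controlled through them. If $\mu_t\ne0$, let $\alpha_t=\theta/(4R\,d(x_t,\mu_t))$. By \eqref{E:mass}, $\alpha_t|\mu_t|\le1/(4R)$. By sublinearity, $d(x_t,p_t+\alpha_t\mu_t)\le C\theta$. So both $p_t$ and $p_t+\alpha_t\mu_t$ lie in $\N(x_t)$. Now \eqref{E:test} gives $|\ip{a,\mu_t}|\le C\Delta\,d(x_t,\mu_t)/\theta$. By \eqref{E:mass},
\[
\sum_t|\ip{a,\mu_t}|\le C\Delta .
\]

Finally, sum the first identity in \eqref{E:adj} over $t$ and pair it with $a$:
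\[
\delta\sum_{t=1}^{j}\ip{a,\hat A^\top p_t}=\ip{a,p_0-p_j}-\sum_{t=0}^{j-1}\ip{a,\mu_t}\le C\Delta .
\]
By \eqref{E:b} and \eqref{E:test}, the left side is at least $T(\xi/(2R)-C\Delta)$. Since $T\le1$, we conclude that $T\xi\le C\Delta$. This completes the proof of (b). \qed

\end{document}
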